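\documentclass[5p]{elsarticle}
\usepackage{amsmath,amssymb,bm}

\newdefinition{remark}{Remark}
\newdefinition{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newproof{pf}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Co}{\mathbf{Co}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Worst-Case Incremental Gains of Nonlinear Systems\\
with Jacobians in a Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Incremental gains are commonly bounded by enclosing the Jacobian of a system in a
polytope and analyzing the resulting linear differential inclusion. We ask when this
bound equals the worst gain among the time-invariant nonlinear systems that the
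polytope describes. We characterize the linear uncertainty structures for which it
always does. For every other structure, some polytope and plant give an infinite bound
and a finite worst-case gain. For a generic polytope of $n\times n$ matrices with
$k\neq(n-1)^2+2$ vertices, either the bound is exact or all the systems described are
linear, according to whether its affine hull has a rank-one direction. At the remaining
value of $k$ there are finitely many rank-one directions. For polytopes with this
property, and under a controllability assumption, we obtain the worst-case gain as a
limit of finite-dimensional problems with linear constraints. We also show that
exactness of the $\cL_\infty$ bound for a given polytope and plant is undecidable.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The incremental gain of a system is the Lipschitz constant of its input-output map. It
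measures sensitivity to disturbances and certifies feedback loops through the small gain
theorem \cite{desoer}. For a system
\begin{equation}
\dot x=f(x)+Bw,\qquad z=Cx,
\label{eq:system}
\end{equation}
the usual way to bound it is to find a polytope $\cK$ that contains every Jacobian
$\partial f(x)$, and to replace the Jacobian by an arbitrary signal with values in $\cK$
\cite{boyd}. This relaxation is a linear differential inclusion (LDI).

Kousoulidis and Forni \cite{kf} take this route to bound incremental $\cL_1$ and
$\cL_\infty$ gains by linear programming. Their input is the polytope, so their upper
bounds hold for every $f$ with $\partial f\in\cK$. Their lower bounds come from linear
members of this class, and in their examples with uncertain parameters the two bounds
stay apart. The best bound that any method could derive from the polytope is the largest
gain in the class. Where does that number lie?

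Converse theorems for LDIs \cite{blanchini,fialho} do not answer this, because the
relaxation forgets that $\partial f$ is a derivative. Derivatives are rigid: a map whose
Jacobian stays on a segment is affine unless the segment has a rank-one direction
\cite{ball,muller}. In contrast, a scalar Lur'e loop corresponds to a rank-one segment,
and its incremental stability is tied to that of time-varying linear systems
\cite{fromion}. We are not aware of earlier work on the polytopes between these cases.

We prove four results. The first characterizes the linear structures of uncertainty for
which the relaxation is always exact, and shows that it can be infinitely conservative
for all others (Theorem~\ref{thm:structures}). The second concerns a generic polytope
with $k$ vertices in $\R^{n\times n}$, $n\geq2$ (Theorem~\ref{thm:generic}). Unless
$k=(n-1)^2+2$, the worst-case gain is either the gain of the LDI or the largest gain of a
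linear member, and a rank-one test tells which. The third gives the worst-case gain,
under a controllability assumption, when there are finitely many rank-one directions
(Theorem~\ref{thm:ridge}). This covers the remaining value of $k$. The fourth shows that
no algorithm decides whether the $\cL_\infty$ relaxation is exact for a given polytope
and plant (Theorem~\ref{thm:undecidable}). All four concern the worst case over the
class, and an individual system may have a smaller gain.

Section~\ref{sec:gains} defines the gains, Section~\ref{sec:exact} treats exactness,
Section~\ref{sec:computing} treats computation, and Section~\ref{sec:examples} gives
examples.

{\small
\vspace{3mm}
\textbf{Notation:}
$[k]=\{1,\dots,k\}$ and $\Co$ is the convex hull. $|\cdot|$ is the Euclidean norm of a
vector or the induced norm of a matrix, and $|\cdot|_1$ is the vector $1$-norm. The
$\cL_p$ norm of a signal is taken over time and components, and $p\in[1,\infty]$ is
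arbitrary unless specified. Gains may be infinite. The interior of a polytope is always
relative to its affine hull.
}

\section{Worst-Case Gains and Their Relaxation}
\label{sec:gains}

\subsection{Worst-Case Incremental Gains}

To separate the uncertainty from the known dynamics we consider
\begin{equation}
\dot x=Ax+E\varphi(Fx)+Bw,\quad z=Cx,\quad x(0)=0,
\label{eq:plant}
\end{equation}
and call $(A,B,C,E,F)$ the \emph{plant}. Given a polytope
$\cK=\Co\{\Delta_1,\dots,\Delta_k\}\subset\R^{d\times q}$, the nonlinearity ranges over
\[
\cF(\cK)=\{\varphi\in C^1(\R^q,\R^d):\varphi(0)=0,\ \partial\varphi(\R^q)\subset\cK\}.
\]
The incremental $\cL_p$ gain of \eqref{eq:plant} is the supremum of
$\|z_1-z_2\|_p/\|w_1-w_2\|_p$ over finite horizons and distinct bounded inputs. The
\emph{worst-case gain} $\Gamma_p(\cK)$ is its supremum over $\varphi\in\cF(\cK)$.

\begin{remark}
\label{rem:form}
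System \eqref{eq:system} with $f(0)=0$ is the case $A=0$, $E=F=I$. Conversely, adding
stable unobserved and unreachable states makes $E$ injective and $F$ surjective without
changing any gain. Then \eqref{eq:plant} describes exactly the systems
\eqref{eq:system} with $f(0)=0$ and $\partial f\in A+E\cK F$.
\end{remark}

For $\cX\subset\cK$, let $\gamma_p(\cX)$ be the supremum of the $\cL_p[0,T]$ gain of
\begin{equation}
\dot{\delta x}=(A+E\Delta(t)F)\delta x+B\delta w,\quad \delta z=C\delta x,
\label{eq:ldi}
\end{equation}
with $\delta x(0)=0$, over all $T$ and all measurable $\Delta:[0,T]\to\cX$. The
incremental gain of \eqref{eq:plant} is the supremum of the gains of \eqref{eq:ldi} over
the \emph{Jacobian signals} $\Delta(t)=\partial\varphi(Fx(t))$ of its solutions. One
inequality follows from difference quotients, and the other from integration along a
segment of inputs. Hence
\begin{equation}
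\sup_{\Delta\in\cK}\gamma_p(\{\Delta\})\leq\Gamma_p(\cK)
\leq\!\sup_{\varphi\in\cF(\cK)}\!\gamma_p(\partial\varphi(\R^q))\leq\gamma_p(\cK).
\label{eq:chain}
\end{equation}
We call the leftmost term the \emph{frozen gain}. The relaxation is \emph{exact} if
$\Gamma_p(\cK)=\gamma_p(\cK)$.

By Gronwall's inequality, the gain of \eqref{eq:ldi} on $[0,T]$ is continuous in the
$\cK$-valued signal $\Delta(\cdot)$ for the $\cL_1[0,T]$ norm. We will use two
consequences.
\begin{itemize}
\item[(C1)] In the definition of $\gamma_p(\cX)$ it suffices to take piecewise constant
signals with values in a dense subset of $\cX$.
\item[(C2)] If $\Delta(\cdot)$ is an $\cL_1[0,T]$ limit of Jacobian signals of elements
of $\cF(\cK)$, its gain is at most $\Gamma_p(\cK)$.
\end{itemize}

\subsection{Polyhedral Bounds}

Let $A_i=A+E\Delta_iF$, and let the columns $V_j$ of $V$ generate a polytope that is a
neighborhood of $0$. By \cite[Theorem 1 and Remark 2]{kf}, $\gamma_1(\cK)\leq\gamma$ if
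there are $P\geq0$ and matrices $M_i$ with non-negative off-diagonal entries such that
\begin{equation}
\begin{aligned}
{[B,-B]}&=VP, & \bm{1}^TP&=\gamma\bm{1}^T,\\
A_iV&=VM_i, & (\bm{1}^TM_i)_j&=-|CV_j|_1 .
\end{aligned}
\label{eq:lp}
\end{equation}
Transposing the data and reversing time exchanges $\gamma_1$ and $\gamma_\infty$, so the
same conditions bound $\gamma_\infty$. The next statement is a variant of known converse
results \cite{blanchini,fialho}. It shows that, for a stable LDI and enough vertices, the
relaxation is the only source of conservatism in \eqref{eq:lp}.

\begin{proposition}
\label{prop:converse}
If the LDI over $\cK$ is exponentially stable, the infimum of $\gamma$ subject to
\eqref{eq:lp}, over $V$ of any size, equals
$\gamma_1(\{\Delta_1,\dots,\Delta_k\})=\gamma_1(\cK)$.
\end{proposition}
\begin{pf}
Let $\psi(x)$ be the supremum of $\int_0^\infty(|Cx(t)|_1+\varepsilon|x(t)|)dt$ over the
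unforced solutions from $x$ that switch among the $A_i$. This is a norm. Approximating
impulses by short pulses shows that its value on each column of $B$ is at most
$\gamma_1(\{\Delta_i\})+O(\varepsilon)$. For small $h>0$ and all $x$,
\[
\psi(x+hA_ix)\leq\psi(x)-h|Cx|_1-h\varepsilon|x|/2 .
\]
Take as columns of $V$ a sufficiently fine symmetric net of $\{\psi=1\}$. Then
$(I+hA_i)V=VN_i$, where $N_i\geq0$ has $j$th column sum at most $1-h|CV_j|_1$. Likewise
$[B,-B]=VP$, where $P\geq0$ has column sums at most
$\gamma=\gamma_1(\{\Delta_i\})+O(\varepsilon)$. Adding equal weights to a pair $\pm V_j$
turns these bounds into equalities. Set $M_i=(N_i-I)/h$. \hfill$\Box$
\end{pf}

\section{Exactness of the Relaxation}
\label{sec:exact}

\subsection{Rank-One Preliminaries}

The \emph{structure} of $\cK$ is the subspace $\cS=\operatorname{span}(\cK-\cK)$. Let
$\cU\subset\R^q$ be the span of the rows of the matrices in $\cS$, and let $\Pi$ be the
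orthogonal projection onto $\cU$. A map $g$ with Jacobian in $\cS$ satisfies
$g(y)=g(\Pi y)$.

\begin{definition}
A matrix $M\in\cS$ is \emph{localizable} if for every $\varepsilon>0$ there is a $C^1$
map $g$ with Jacobian in $\cS$ such that $|\partial g(0)-M|\leq\varepsilon$, and
$|\partial g(y)|\leq\varepsilon$ whenever $|\Pi y|$ is large enough. The structure $\cS$
is \emph{flexible} if all its elements are localizable.
\end{definition}

Localizable matrices form a subspace. Multiplying $My$ by a cutoff function need not
keep the Jacobian in $\cS$, so flexibility is a restriction. It can be tested through
rank-one matrices. Call a rank-one $M\in\cS$ \emph{movable} if, for every finite family
of proper subspaces of $\cU$, it is a limit of rank-one matrices $a\xi^T\in\cS$ with
$\xi$ outside all of them.

\begin{proposition}[Rank-one tests]\
\label{prop:tests}
\begin{itemize}
\item[(a)] If $\cS$ is spanned by movable matrices, it is flexible.
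\item[(b)] For $\varphi\in\cF(\cK)$, the Fourier transform of $\partial\varphi$ is
supported in
\[
\mathcal{Z}=\{\xi\in\R^q:a\xi^T\in\cS\text{ for some }a\neq0\}.
\]
If $\cS$ has no rank-one matrix, every $\varphi\in\cF(\cK)$ is linear.
\end{itemize}
\end{proposition}
\begin{pf}
(a) Let $M$ be movable and $u=\dim\cU$. Choose successively $N\geq u$ rank-one matrices
$a_i\xi_i^T\in\cS$ within $\varepsilon$ of $M$, so that any $u$ of the $\xi_i$ span
$\cU$. There is then $c>0$ such that, for every $y$, all but at most $u-1$ indices
satisfy $|\xi_i^Ty|\geq c|\Pi y|$. The map
\[
g(y)=\frac1N\sum_{i=1}^Na_i\arctan(\xi_i^Ty)
\]
has Jacobian in $\cS$ and $|\partial g(0)-M|\leq\varepsilon$. As $|\Pi y|\to\infty$, the
upper limit of $|\partial g(y)|$ is at most $(u-1)(|M|+\varepsilon)/N$. Taking $N$ large
shows that $M$ is localizable.

(b) This is the classical ellipticity argument, see \cite{muller}. Let
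$g(y)=\varphi(y)-\Delta_1y$, and let $\Lambda(\xi)a$ be the projection of $a\xi^T$ onto
$\cS^\perp$. The tempered distribution $\hat g$ satisfies $\Lambda(\xi)\hat g=0$. Outside
the closed set $\mathcal{Z}$, the real matrix $\Lambda(\xi)$ is injective and has a
smooth left inverse, so $\hat g$ vanishes there. If $\mathcal{Z}=\{0\}$, then $g$ is a
polynomial with bounded Jacobian and $g(0)=0$. \hfill$\Box$
\end{pf}

\subsection{Exactness Conditions}

\begin{theorem}[Exact structures]\ \\
\label{thm:structures}
Let $\cS$ be a subspace of $\R^{d\times q}$.
\begin{itemize}
\item[(a)] If $\cS$ is flexible, then $\Gamma_p(\cK)=\gamma_p(\cK)$ for every polytope
$\cK$ with structure $\cS$, every plant, and every $p$.
\item[(b)] If $\cS$ is not flexible, there are a polytope $\cK$ with structure $\cS$ and
a plant with two states such that $\Gamma_p(\cK)<\infty$ and $\gamma_p(\cK)=\infty$ for
every $p$. \hfill$\lrcorner$
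\end{itemize}
\end{theorem}

\begin{corollary}[Independent uncertainties]\ \\
\label{cor:sums}
Let $\cK$ be a Minkowski sum of polytopes with flexible structures. If
$(A+E\Delta F,B)$ is controllable for some $\Delta\in\cK$, then
$\Gamma_p(\cK)=\gamma_p(\cK)$. \hfill$\lrcorner$
\end{corollary}

\begin{theorem}[Generic polytopes]\ \\
\label{thm:generic}
Let $d,q\geq2$ and $\kappa=(d-1)(q-1)$. For all $(\Delta_1,\dots,\Delta_k)$ outside a
proper algebraic subset, the following hold for every plant and every $p$.
\begin{itemize}
\item[(a)] If $k\leq\kappa+1$, every $\varphi\in\cF(\cK)$ is linear, so $\Gamma_p(\cK)$
is the frozen gain.
\item[(b)] If $k=\kappa+2$, then $\cS$ has finitely many rank-one matrices up to
scaling.
\item[(c)] If $k\geq\kappa+3$, then $\Gamma_p(\cK)=\gamma_p(\cK)$ when $\cS$ has a
rank-one matrix, and the conclusion of (a) holds otherwise. The first alternative holds
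whenever $k\geq dq-\max(d,q)+2$. \hfill$\lrcorner$
\end{itemize}
\end{theorem}

The idea behind Theorem~\ref{thm:structures}(a) is to store a switching signal in the
amplitude dependence of $\varphi$. The Jacobian takes successive values of the signal on
nested annuli, and an input of rapidly growing size visits them in order. The difficulty
is to change the Jacobian between annuli without leaving $\cK$, and flexibility provides
this. Theorem~\ref{thm:generic} reflects the dimension of the set of complex rank-one
directions of $\cS$. This set is first empty, then finite, and then irreducible of
positive dimension. In the last case a single real point implies flexibility.

\subsection{Proofs}

\noindent\emph{Proof of Theorem~\ref{thm:structures}(a):}
Suppose first that $\Pi F(sI-A-E\Delta F)^{-1}B\equiv0$ for some $\Delta\in\cK$. The
reachable subspace of $(A+E\Delta F,B)$ then lies in $\ker\Pi F$, where all matrices of
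$A+E\cK F$ agree. All systems \eqref{eq:ldi} therefore have the same input-output map,
and the terms of \eqref{eq:chain} are equal.

Otherwise, let $\Delta(t)$ take values $\Theta_0,\dots,\Theta_J$ in the interior of
$\cK$ on consecutive bounded intervals $I_0,\dots,I_J$. By (C1) and (C2), it suffices to
approximate this signal by Jacobian signals.

Fix $\varepsilon>0$. Flexibility gives $\rho>1$ and maps $g_j$, $j\in[J]$, with Jacobian
in $\cS$ and $g_j(0)=0$, such that
\begin{align*}
|\partial g_j(y)-(\Theta_{j-1}-\Theta_j)|&\leq2\varepsilon &&\text{if }|\Pi y|\leq1/\rho,\\
|\partial g_j(y)|&\leq\varepsilon &&\text{if }|\Pi y|\geq\rho .
\end{align*}
The $\partial g_j$ are continuous functions of $\Pi y$, so they have a common bound $b$.
For an integer $N$ and $R>\rho^2$, define
\begin{equation}
\varphi(y)=\Theta_Jy+\frac1N\sum_{j=1}^J\ \sum_{i=(j-1)N+1}^{jN}R^ig_j(y/R^i).
\label{eq:nested}
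\end{equation}
For each $y$, at most one index $i$ has $1/\rho<|\Pi y|/R^i<\rho$. The terms with
$|\Pi y|/R^i\geq\rho$ form an initial segment of the indices and have Jacobian close to
zero. Those with $|\Pi y|/R^i\leq1/\rho$ form a final segment and have Jacobian close to
$\Theta_{j-1}-\Theta_j$. Thus $\partial\varphi(y)$ lies in the affine hull of $\cK$,
within $2J\varepsilon+b/N$ of the polygonal path through $\Theta_0,\dots,\Theta_J$. This
path is a compact subset of the interior of $\cK$. Hence $\varphi\in\cF(\cK)$ when
$\varepsilon$ and $b/N$ are small.

Put $s_j=R^{jN+1/2}$ and $\varphi_j(y)=\varphi(s_jy)/s_j$. Then
\[
|\partial\varphi_j(y)-\Theta_j|\leq2J\varepsilon
\quad\text{if}\quad\rho/\sqrt R\leq|\Pi y|\leq\sqrt R/\rho .
\]
Let $\varepsilon\to0$, choosing $N$ and $R$ so that $b/N\to0$ and $\rho/\sqrt R\to0$.
Then $\partial\varphi_j\to\Theta_j$ locally uniformly on $\{\Pi y\neq0\}$. The maps
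$\varphi_j(y)-\Theta_jy$ are uniformly Lipschitz, vanish at $0$, and depend only on
$\Pi y$. They therefore tend to zero locally uniformly on $\R^q$.

Choose a constant input $w_j$ such that the response $\bar x_j$ of $(A+E\Theta_jF,B)$
on $I_j$, from the zero state, has $\Pi F\bar x_j\not\equiv0$. By analyticity,
$\Pi F\bar x_j$ has finitely many zeros. Apply to \eqref{eq:plant} the input $s_jw_j$ on
$I_j$. On this interval $x/s_j$ solves \eqref{eq:plant} with nonlinearity $\varphi_j$
and input $w_j$. Its initial value is zero for $j=0$, and tends to zero for $j>0$ by
induction, because $s_{j-1}/s_j\to0$. Gronwall's inequality gives $x/s_j\to\bar x_j$
uniformly on $I_j$. Hence
\[
\partial\varphi(Fx(t))=\partial\varphi_j(Fx(t)/s_j)\to\Theta_j
\]
almost everywhere on $I_j$, and in $\cL_1$ by dominated convergence. \hfill$\Box$

\medskip
\noindent\emph{Proof of Corollary~\ref{cor:sums}:}
Write $\cK=\sum_l\cK^l$, with projections $\Pi_l$. A summand with $\Pi_lF=0$ can be
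replaced by one of its points. Controllability holds on a dense subset of $\cK$, so we
may take $\Theta_j=\sum_l\Theta_j^l$ with $\Theta^l_j$ interior to $\cK^l$ and
$(A+E\Theta_jF,B)$ controllable. A generic $w_j$ then gives
$\Pi_lF\bar x_j\not\equiv0$ for every remaining $l$. Build \eqref{eq:nested} for each
summand with common $N$ and $R$, add these maps, and repeat the last paragraph of the
preceding proof. \hfill$\Box$

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:structures}(b):}
Consider the oscillator
\begin{equation}
\ddot z+\mu\dot z+(2+\theta(t))z=w .
\label{eq:osc}
\end{equation}
For $\mu=0$ and $w=0$, a quarter period with $\theta=1$ followed by a quarter period
with $\theta=-1$ maps $(z,\dot z)=(1,0)$ to $(-\sqrt3,0)$. Fix $\mu>0$ small enough that
this periodic switching is still exponentially unstable. The unstable mode can be
reached from zero and is visible in $z$, so the LDI \eqref{eq:osc} with
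$\theta(t)\in[-1,1]$ has infinite gain. On the other hand, the impulse responses for
constant $\theta\in[-3/2,3/2]$ are uniformly bounded in $\cL_1$. By the small gain
theorem there is $c_0>0$ such that the gains of \eqref{eq:osc} are uniformly bounded
over all signals that stay within $c_0$ of such a constant.

Let $\mathcal{Q}$ be a symmetric polytope that spans $\cS$ and lies in its unit ball.
For $M\in\cS\setminus\{0\}$ and $0<\varepsilon\leq|M|/2$, the polytope
$\cK_{M,\varepsilon}=\Co\{\pm M\}+\varepsilon\mathcal{Q}$ has structure $\cS$. We claim
that, for some $M$ and $\varepsilon$,
\begin{equation}
|\partial\varphi(y_0)-\partial\varphi(y_1)|\leq c_0|M|
\label{eq:needle}
\end{equation}
for all $\varphi\in\cF(\cK_{M,\varepsilon})$ and all $y_0,y_1$.

The claim implies the result. Choose $u,v$ with $u^TMv=1$ and $|u||v|=1/|M|$, and take
the plant $\ddot z+\mu\dot z+2z+u^T\varphi(vz)=w$. Its relaxation contains the unstable
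LDI above. By \eqref{eq:needle}, each of its variational systems is \eqref{eq:osc} with
$\theta$ within $c_0$ of a constant in $[-3/2,3/2]$.

Suppose the claim is false. We show that $\cS$ is flexible. Given $M$ and
$\varepsilon$, take $\varphi,y_0,y_1$ violating \eqref{eq:needle}. The function
$\phi(y)=\varphi(y_0+y)-\varphi(y_1+y)$ is bounded because $\varphi$ is Lipschitz. Define
\[
g(y)=\int_0^1\frac{\phi(\lambda y)-\phi(0)}{\lambda}\,d\lambda .
\]
Then $\partial g(y)=\int_0^1\partial\phi(\lambda y)d\lambda\in2\cK_{M,\varepsilon}$ and
$|\partial g(0)|>c_0|M|$. Moreover, $\partial g(y)y=\phi(y)-\phi(0)$ is bounded. For
$\varepsilon\leq c_0|M|/4$, a scalar multiple $g_M$ of $g$ therefore satisfies
\begin{equation}
\begin{gathered}
|\partial g_M(y)-\vartheta(y)M|\leq4\varepsilon/c_0,\quad
\sup_y|\partial g_M(y)y|<\infty,\\
\vartheta(0)=1,\qquad|\vartheta(y)|\leq4/c_0,
\end{gathered}
\label{eq:gM}
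\end{equation}
for some scalar function $\vartheta$. It follows that, on any cone $|My|\geq c|y|$,
\begin{equation}
\limsup_{|y|\to\infty}|\vartheta(y)|\leq4\varepsilon/(c_0c).
\label{eq:decay}
\end{equation}

Now fix $M_0\in\cS$ and $\eta>0$, and let $D=\dim\cS$. Choose $N\geq D$ matrices
$M_i\in\cS$ within $\eta$ of $M_0$ such that any $D$ of them span $\cS$. No nonzero
$y\in\cU$ is annihilated by all of $\cS$. By compactness there is $c>0$ such that each
$y\in\cU$ has $|M_iy|\geq c|y|$ for all but at most $D-1$ indices. Let $\bar g$ be the
average of the $g_{M_i}$. By \eqref{eq:gM} and \eqref{eq:decay},
$|\partial\bar g(0)-M_0|\leq\eta+O(\varepsilon)$ and
\[
\limsup_{|\Pi y|\to\infty}|\partial\bar g(y)|
\leq\frac{4(D-1)(|M_0|+\eta)}{c_0N}+O(\varepsilon).
\]
Choose $\eta$ small, then $N$ large, then the $M_i$, and finally $\varepsilon$ small.
This shows that $M_0$ is localizable, so $\cS$ is flexible, a contradiction.
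\hfill$\Box$

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:generic}:}
The complex rank-one matrices form the Segre variety in $\mathbb{P}^{dq-1}$. It is
smooth and irreducible, has codimension $\kappa$, and lies in no hyperplane. For generic
vertices, the complexification $\cS_{\mathbb{C}}$ is a general subspace of dimension
$\min(k-1,dq)$. Let $\mathcal{Y}$ be the intersection of the Segre variety with
$\mathbb{P}(\cS_{\mathbb{C}})$. It is empty for $k\leq\kappa+1$ and finite for
$k=\kappa+2$. With Proposition~\ref{prop:tests}(b), this proves (a) and (b).

For (c) we use Bertini's theorems \cite[Theorem 17.16 and Proposition 18.10]{harris}.
If a smooth irreducible projective variety of dimension at least two lies in no
hyperplane, then its general hyperplane section is smooth and irreducible and spans that
hyperplane. Repeated application shows that, for $k\geq\kappa+3$, $\mathcal{Y}$ is smooth
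and irreducible and spans $\mathbb{P}(\cS_{\mathbb{C}})$.

If $\mathcal{Y}$ has no real point, Proposition~\ref{prop:tests}(b) applies. Otherwise,
near each real point, the real points form an analytic manifold whose real dimension is
$\dim_{\mathbb{C}}\mathcal{Y}$. By the identity theorem and irreducibility, every such
neighborhood is Zariski dense in $\mathcal{Y}$. So it is not covered by finitely many
proper linear subspaces of $\cS$. In particular the real rank-one matrices span $\cS$.
The elements of $\cS$ whose rows lie in a given proper subspace of $\cU$ form a proper
subspace of $\cS$, so every real rank-one matrix is also movable.
Proposition~\ref{prop:tests}(a) and Theorem~\ref{thm:structures}(a) give exactness.

Finally, $a\xi^T\in\cS$ is a system of $dq-\dim\cS$ bilinear equations. If there are
fewer than $\max(d,q)$ of them, fix the shorter of $a,\xi$ and solve for the other.
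\hfill$\Box$

\section{Computing Worst-Case Gains}
\label{sec:computing}

\subsection{Analysis}

We call $\cS$ a \emph{ridge structure} if there are nonzero, pairwise non-parallel
vectors $\xi_1,\dots,\xi_r$ such that every rank-one matrix in $\cS$ has the form
$a\xi_j^T$. This includes case (b) of Theorem~\ref{thm:generic} and all structures of
diagonal matrices.

A set $J\subset[r]$ is \emph{closed} if it contains every $j$ for which
$\xi_j\in\operatorname{span}\{\xi_i:i\in J\}$. The empty set and the singletons are
closed. A \emph{ridge model} consists of a matrix $\bar\Delta$ and arbitrary functions
$a_j:\R\to\R^d$ such that
\begin{equation}
G_J(y):=\bar\Delta+\sum_{j\in J}a_j(\xi_j^Ty)\xi_j^T\in\cK
\label{eq:model}
\end{equation}
for all $y$ and all closed $J$. We write $G=G_{[r]}$. For each closed $J$ there is a
vector $v_J$ orthogonal to exactly those $\xi_j$ with $j\in J$. If the $a_j$ vanish
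outside countable sets, then $G_J(y)=G(y+tv_J)$ for all but countably many $t$. In that
case \eqref{eq:model} need only be checked for $J=[r]$.

We now define finite models. Let $\mathbb{F}$ be the countable field generated by the
entries of the $\xi_j$. Fix points $y_1,\dots,y_N\in\R^q$ whose $Nq$ coordinates are
linearly independent over $\mathbb{F}$. Put $\cX_j^0=\{\xi_j^Ty_i:i\in[N]\}$. Let
$\cX_j^{l+1}$ consist of the numbers $\sum_{i\in I}c_is_i$, where
$\xi_j=\sum_{i\in I}c_i\xi_i$, the $\xi_i$ with $i\in I$ are linearly independent, and
$s_i\in\cX_i^l$. These sets are finite and increase with $l$.

Let $\mathcal{R}_N$ be the set of tuples $(G(y_1),\dots,G(y_N))$ of the ridge models in
which each $a_j$ vanishes outside $\cX_j^N$. For these models, \eqref{eq:model} is a
finite list of linear constraints on finitely many variables. So $\mathcal{R}_N$ is a
polytope. Define
\begin{equation}
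\Gamma_p^N=\sup_{(\Theta_1,\dots,\Theta_N)\in\mathcal{R}_N}
\gamma_p(\{\Theta_1,\dots,\Theta_N\}).
\label{eq:hierarchy}
\end{equation}
For $p\in\{1,\infty\}$ and a stable LDI, the objective is the infimum of the polyhedral
bounds \eqref{eq:lp}, by Proposition~\ref{prop:converse}.

\begin{theorem}[Worst-case gain for ridge structures]\ \\
\label{thm:ridge}
Let $\cK$ have a ridge structure $\cS\neq\{0\}$. Assume that $F$ is surjective and that
$(A+E\Delta F,B)$ is controllable for some $\Delta\in\cK$. Then
$\Gamma_p^N\leq\Gamma_p(\cK)$ for all $N$, and
\begin{equation}
\Gamma_p(\cK)=\sup_{\text{ridge models}}\gamma_p(G(\R^q))=\lim_{N\to\infty}\Gamma_p^N .
\label{eq:formula}
\end{equation}
If in addition the LDI over $\cK$ is exponentially stable, then
$\Gamma_p(\cK)-\Gamma_p^N=O(N^{-1/\dim\cS})$. \hfill$\lrcorner$
\end{theorem}

\begin{pf}
\underline{Step 1: Jacobians are limits of ridge models.}
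Let $\varphi\in\cF(\cK)$. Mollification keeps the Jacobian in $\cK$ and approximates it
pointwise. So we may assume that $G=\partial\varphi$ is uniformly continuous, and we
show that it comes from a ridge model.

Write $\nabla_vH=H(\cdot+v)-H$ and take any $v_j\perp\xi_j$. The multiplier
$\prod_j(e^{\mathrm{i}v_j^T\xi}-1)$ vanishes on the support of $\hat G$, by
Proposition~\ref{prop:tests}(b). A distribution of finite order is annihilated by smooth
functions that vanish to high enough order on its support
\cite[Theorem 2.3.3]{hormander}. Hence a power of $\nabla_{v_1}\cdots\nabla_{v_r}$
annihilates $G$. For bounded $H$, $\nabla_v^2H=0$ implies $\nabla_vH=0$. Therefore
\begin{equation}
\nabla_{v_1}\cdots\nabla_{v_r}G=0 .
\label{eq:differences}
\end{equation}

We use invariant means, which exist on the bounded functions on any set acted on by a
solvable group \cite{paterson}. Let $\mathcal{E}_jH(y)$ be a translation invariant mean
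of $H(y+v)$ over $v\perp\xi_j$. Averaging \eqref{eq:differences} over $v_r,\dots,v_1$ in
turn gives $(I-\mathcal{E}_1)\cdots(I-\mathcal{E}_r)G=0$, that is,
\[
G=\sum_j\mathcal{E}_j(I-\mathcal{E}_{j+1})\cdots(I-\mathcal{E}_r)G .
\]
The $j$th term is a bounded function of $\xi_j^Ty$. Fix a mean on $\R$ that is invariant
under all invertible affine maps, and write $G(y)=\bar\Delta+\sum_jH_j(\xi_j^Ty)$ with
each $H_j$ of mean zero. For closed $J$, the mean of $t\mapsto G(y+tv_J)$ is
$\bar\Delta+\sum_{j\in J}H_j(\xi_j^Ty)$. It lies in $\cK$ because $\cK$ is closed and
convex.

It remains to show that $H_j=a_j\xi_j^T$. Let $v$ be orthogonal to $\xi_j$ and to no
other $\xi_i$. The function $t\mapsto(G(y+tv)-G(tv))v$ is uniformly continuous and is
the derivative of a bounded function. It is thus a uniform limit of difference quotients
of that function, and has mean zero. So $H_jv$ is constant, and this constant is zero.
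Such vectors $v$ span $\xi_j^\perp$, which gives the required form.

\underline{Step 2: reduction to finite models.}
Let $\cK$ have diameter $\ell$ and contain a relative ball with center $\Delta_c$ and
radius $\rho$. We show that any $N$ values $G(x_1),\dots,G(x_N)$ of a ridge model are,
entry by entry, within $r^2\ell^2/(\rho N)$ of a tuple in $\mathcal{R}_N$.

There is an $\mathbb{F}$-linear map $\tau:\R\to\R$ that sends the coordinates of each
$y_i$ to those of $x_i$. Since $\tau(\xi_j^Ty)=\xi_j^T\tau(y)$, the functions
$a_j\circ\tau$ also form a ridge model. So we may assume $x_i=y_i$.

For each $y$, the sets $J_l(y)=\{j:\xi_j^Ty\in\cX_j^l\}$ increase with $l$. If $J_l(y)$
is not closed, then $J_{l+1}(y)$ is strictly larger, by the definition of $\cX_j^{l+1}$.
This happens for at most $r$ values of $l$. Multiply $a_j(s)$ by the fraction of the
indices $l\in[N]$ for which $s\in\cX_j^l$. The resulting field is
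\[
G'(y)=\frac1N\sum_{l=1}^NG_{J_l(y)}(y),
\]
and $G'(y_i)=G(y_i)$. By \eqref{eq:model}, $\bar\Delta\in\cK$ and
$a_j(s)\xi_j^T\in\cK-\cK$. So every term lies in the affine hull of $\cK$, within
$r\ell$ of $\cK$, and all but at most $r$ terms lie in $\cK$. Hence $G'$ is within
$\eta=r^2\ell/N$ of $\cK$. The field $(\rho G'+\eta\Delta_c)/(\rho+\eta)$ takes values
in $\cK$ and gives the required tuple.

\underline{Step 3: realization of finite models.}
Take a ridge model in which each $a_j$ vanishes outside a finite set. After an
arbitrarily small change, its finitely many values are interior to $\cK$ and
$(A+E\bar\Delta F,B)$ is controllable. Let $\chi:\R\to[0,1]$ be continuous, equal to $1$
on $[-1,1]$ and to $0$ outside $[-2,2]$. Define $\varphi$ by $\varphi(0)=0$ and
\begin{equation}
\partial\varphi(y)=\frac1m\sum_{l=1}^m\Big[\bar\Delta+
\sum_{j,s}\chi\Big(\frac{\xi_j^Ty-s}{\beta^{l}}\Big)a_j(s)\xi_j^T\Big].
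\label{eq:realize}
\end{equation}
The right side is a Jacobian, and $\varphi(y)-\bar\Delta y$ is bounded.

Let $\nu$ be the number of pairs $(j,s)$ with $a_j(s)\neq0$. Each pair defines a
hyperplane, with residual $|\xi_j^Ty-s|$ at $y$. Given $y$, call $l$ \emph{good} if no
residual lies in $(\beta^{l+1/2},\beta^{l-1/2}]$. At most $\nu$ indices are not good.

There are finitely many subfamilies of hyperplanes. For a subfamily with empty
intersection, the largest residual is bounded below by a positive constant. For any
other subfamily, the distance to the intersection is at most a constant times the
largest residual. So, for $\beta$ small and $l$ good, the hyperplanes with residual at
most $\beta^{l+1/2}$ share a point $y'$ with $|y-y'|=O(\beta^{l+1/2})$, and none of the
other hyperplanes contains $y'$. The $l$th bracket in \eqref{eq:realize} then equals
$G(y')$. Thus $\partial\varphi$ stays in the affine hull of $\cK$, within $O(\nu/m)$ of
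$\Co G(\R^q)$, and $\varphi\in\cF(\cK)$ for large $m$. For small $\beta$ we also have
$\partial\varphi(y_i)=G(y_i)$.

With this $\varphi$, system \eqref{eq:plant} can be steered between any two states in
any positive time \cite{lukes}. Indeed, the minimum energy input that steers
$(A+E\bar\Delta F,B)$ to $\zeta$ steers \eqref{eq:plant} to $\zeta$ plus a bounded
continuous function of $\zeta$. This map is onto by Brouwer's theorem.

Consider a piecewise constant signal with values among the $G(y_i)$. While its value is
$G(y_i)$, repeatedly steer in time $h^2$ to a fixed state with $Fx=y_i$, and then apply
$w=0$ for time $h$. As $h\to0$, the Jacobian signal converges to the given signal in
$\cL_1$. By (C1) and (C2), and letting the initial change of the model tend to zero,
$\Gamma_p^N\leq\Gamma_p(\cK)$.

\underline{Step 4: conclusion.}
By \eqref{eq:chain}, (C1), and Step 1, $\Gamma_p(\cK)$ is at most the supremum in
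\eqref{eq:formula}. By (C1) and Step 2, this supremum is at most $\liminf_N\Gamma_p^N$.
Step 3 then gives \eqref{eq:formula}.

If the LDI is exponentially stable, variation of constants gives a constant $c$ such
that $\gamma_p(\cX)\leq\gamma_p(\cX')+c\eta$ whenever $\cX,\cX'\subset\cK$ and $\cX$
lies within $\eta$ of $\cX'$. Every subset of $\cK$ lies within $O(N^{-1/\dim\cS})$ of
$N$ of its own points. Applying Step 2 to such points of $G(\R^q)$ gives the rate.
\hfill$\Box$
\end{pf}

\subsection{Undecidability}

Theorem~\ref{thm:structures} characterizes the structures that are always exact. For
individual instances there is no effective characterization, even when the gain of the
LDI is known.

\begin{theorem}[Exactness is undecidable]\ \\
\label{thm:undecidable}
No algorithm decides, from a rational plant and a rational polytope, whether
$\Gamma_\infty(\cK)=\gamma_\infty(\cK)$. This holds even for instances with $q=2$, a
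ridge structure with $r=3$, an exponentially stable LDI, and $\gamma_\infty(\cK)=1$.
\hfill$\lrcorner$
\end{theorem}

The proof uses a system whose gain detects both ends of an interval of slopes. Let
$h(t)=e^{-t}-2e^{-2t}$ and consider
\begin{equation}
\dot{\delta y}=-\delta y+\delta w,\qquad\delta z=h*(\theta\,\delta y).
\label{eq:detector}
\end{equation}

\begin{proposition}
\label{prop:detector}
Let $\theta(t)$ range over a subset of $[-1,1]$. The $\cL_\infty$ gain of the LDI
\eqref{eq:detector} is at most $1/2$, with equality if the subset contains $\pm1$. There
is $c>0$ such that the gain is at most $1/2-c\eta$ if the subset lies in $[-1+\eta,1]$
or in $[-1,1-\eta]$, where $0<\eta\leq1/2$.
\end{proposition}
\begin{pf}
The function $h$ is negative before $t_0=\ln2$ and positive after it, and
$\|h\|_1=1/2$. Let $\|\delta w\|_\infty\leq1$, and put $\tilde y(t)=\delta y(T-t)$ and
$\tilde\theta(t)=\theta(T-t)$. Then $\delta z(T)=\int_0^\infty h\tilde\theta\tilde y\,dt$,
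where $\tilde y$, extended by zero, is bounded by $1$ and is $2$-Lipschitz. This gives
the bound $1/2$. It is approached with $\delta w=1$,
$\tilde\theta=\operatorname{sgn}h$, and $T\to\infty$.

Suppose $\theta\geq-1+\eta$. If $\tilde y(t_0)\geq0$, then $\tilde y\geq-1/2$ on
$[t_0-1/4,t_0]$, and so $-\tilde\theta\tilde y\leq1-\eta$ there. If
$\tilde y(t_0)\leq0$, then $\tilde\theta\tilde y\leq1-\eta$ on $[t_0,t_0+1/4]$. Take for
$c$ the smaller of the integrals of $|h|$ over these two intervals. The case
$\theta\leq1-\eta$ is symmetric. \hfill$\Box$
\end{pf}

\noindent\emph{Proof of Theorem~\ref{thm:undecidable}:}
We reduce from the halting problem for two-counter machines started with zero counters,
which is undecidable \cite{minsky}.

Let $\xi_1=(1,0)^T$, $\xi_2=(0,1)^T$, and $\xi_3=(1,1)^T$. We index the rows of $\Delta$
by finitely many \emph{predicates}. A predicate $S$ has a type $j\in[3]$, and its row is
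$\sigma_S\xi_j^T$ with $\sigma_S\in[0,1]$. Any polytope of such matrices has a ridge
structure. For $\varphi\in\cF(\cK)$, the component $\varphi_S$ is a function of
$\xi_j^Ty$, and so is its slope $\sigma_S$. A \emph{clause}
$S_1\wedge\dots\wedge S_m\to T$ stands for the linear constraint
\begin{equation}
1-\sigma_T\leq\sum_i(1-\sigma_{S_i}).
\label{eq:clause}
\end{equation}
For values in $\{0,1\}$ this is logical implication, imposed at every $y\in\R^2$.

Introduce predicates $P^\pm$ of type 1 and $Q^\pm$ of type 2. Think of them as true at
points $p^\pm$ and $q^\pm$, and put $u=p^+-p^-$ and $v=q^+-q^-$. Let $S_i,T$ have type
3, and let $R$ be a new predicate of type 2. The clauses
\[
S_1\wedge\dots\wedge S_m\wedge P^\mp\to R,\qquad R\wedge P^\pm\to T
\]
make $T$ true at $s\pm u$ whenever all the $S_i$ are true at $s$. Using $Q^\pm$ and a
new predicate of type 1 gives shifts by $\pm v$. We write such a rule as
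$S_1,\dots,S_m\Rightarrow T[\text{shift}]$. A rule without a shift is a single clause.

The remaining predicates have type 3. Counter values $(c_1,c_2)$ are represented by the
point $p^-+q^-+c_1u+c_2v$. The clause $P^-\wedge Q^-\to O$ marks $(0,0)$. The rules
\[
O\Rightarrow Z_1,\ \ Z_1\Rightarrow Z_1[v],\ \ Z_1\Rightarrow N_1[u],\ \
N_1\Rightarrow N_1[u]
\]
mark the pairs with $c_1=0$ by $Z_1$ and those with $c_1>0$ by $N_1$. Define $Z_2,N_2$
symmetrically. Each machine state $i$ has a predicate $S_i$, and
$O\Rightarrow S_{\rm start}$. An increment of the first counter is a rule
$S_i\Rightarrow S_j[u]$. A test and decrement is a pair of rules
$S_i,Z_1\Rightarrow S_j$ and $S_i,N_1\Rightarrow S_l[-u]$. The second counter is treated
likewise. Let $\cK$ be defined by all these clauses and by $\sigma_{S_{\rm halt}}=0$.

The plant is $\dot y=-y+w$ in $\R^2$ together with
\[
z=h*(\varphi_{P^+}-\varphi_{P^-}+\varphi_{Q^+}-\varphi_{Q^-})(y),
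\]
where $h$ is realized minimally. Its LDI is a stable cascade. It is the sum of two
copies of \eqref{eq:detector} with separate inputs and with slopes
$\theta_1=\sigma_{P^+}-\sigma_{P^-}$ and $\theta_2=\sigma_{Q^+}-\sigma_{Q^-}$. Making
only $P^+,Q^-$ true, or only $P^-,Q^+$ true, satisfies every constraint. These two
points of $\cK$ have $(\theta_1,\theta_2)=\pm(1,-1)$, and the plant is controllable at
them. Switching between them with $\delta w=(1,-1)$, as in
Proposition~\ref{prop:detector}, gives $\gamma_\infty(\cK)=1$.

Suppose the machine does not halt. Choose $p^\pm,q^\pm$ with $u,v$ rationally
independent, and make each predicate true only where the clauses force it. Distinct
counter values have distinct representatives, so the $S_i$ mark exactly the
configurations visited by the machine. In particular $S_{\rm halt}$ is never true. Each
predicate is true on a countable set, so we obtain a ridge model with $\bar\Delta=0$. At
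$y=(p^+,q^-)$ and $y=(p^-,q^+)$ it has $(\theta_1,\theta_2)=\pm(1,-1)$.
Theorem~\ref{thm:ridge} gives $\Gamma_\infty(\cK)=1$.

Suppose the machine halts. Then $S_{\rm halt}$ has a finite derivation tree, which is
valid for every choice of $p^\pm,q^\pm$. Let it have $m\geq2$ leaves, each one of
$P^\pm$ at $p^\pm$ or $Q^\pm$ at $q^\pm$. For $\varphi\in\cF(\cK)$, adding
\eqref{eq:clause} along the tree shows that the values $1-\sigma$ at the leaves sum to
at least $1$. The four points are arbitrary, so one of the four functions
$\sigma_{P^\pm},\sigma_{Q^\pm}$ has supremum at most $1-1/m$. Hence $\theta_1$ or
$\theta_2$ stays at distance at least $1/m$ from one end of $[-1,1]$. By
\eqref{eq:chain} and Proposition~\ref{prop:detector},
$\Gamma_\infty(\cK)\leq1-c/m$. \hfill$\Box$

\subsection{Comparison with Other Approaches}

The algorithms of \cite{blanchini,fialho,kf} all approximate the gain of the LDI. When
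the relaxation is exact, no method that knows only the plant and the polytope can
certify a smaller gain, whatever storage functions or multipliers it uses. When it is
not exact, increasing the number of vertices of $V$ cannot close the gap.

For scalar Lur'e systems, necessary and sufficient conditions for incremental stability
are studied in \cite{fromion}. Piecewise-affine approximations of a known nonlinearity
are used in \cite{waitman} to improve on the circle criterion. In the scalar case every
continuous slope function is a derivative, so the obstruction studied here is absent.

That obstruction is familiar in the calculus of variations \cite{ball,muller}, and we
claim no novelty for Proposition~\ref{prop:tests}(b) or for the dimension count in
Theorem~\ref{thm:generic}(a,b). Bartl and Fabian \cite{bartl} use nested annuli to
realize any compact convex set of matrices as a Clarke Jacobian at a point. There the
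Jacobian may leave the set by an amount that vanishes at the point. Here it must remain
in $\cK$ everywhere, which is why the answer depends on $\cS$. The passage from
\eqref{eq:differences} to a sum of invariant functions follows the periodic
decomposition method of \cite{laczkovich}.

\section{Examples}
\label{sec:examples}

\subsection{Common Structures}

For generic polytopes of $2\times2$ matrices, all members of the class are linear when
$k\leq2$, and the relaxation is exact when $k\geq4$. For $3\times3$ matrices the
corresponding ranges are $k\leq5$ and $k\geq7$. At $k=7$ a rank-one matrix exists
because $\det\Lambda(\xi)$ is a cubic form and has a nontrivial real zero.

Full blocks are flexible, as one sees by multiplying $My$ by a smooth cutoff. So are the
symmetric matrices, by taking the gradient of a cutoff times $y^TMy/2$. The line spanned
by a rank-one matrix is flexible by Proposition~\ref{prop:tests}(a). Under its
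controllability assumption, Corollary~\ref{cor:sums} therefore covers interval matrices
and independent slope-restricted nonlinearities.

The structure given by a sparsity pattern is flexible if and only if the pattern is a
product of a set of rows and a set of columns. A product pattern is a full block. In any
other pattern, some nonempty row $i$ omits a column $j$ that another row uses. Row $i$
of $\partial g$ is then constant along the $j$th axis, which lies in $\cU$, so it cannot
be localized.

In the compartmental example of \cite{kf}, the uncertain parameter multiplies a rank-one
matrix. The relaxation is therefore exact for the class of nonlinear systems that this
polytope describes. In the DC motor speed example of \cite{kf}, the uncertain entries
are $(1,1)$, $(1,2)$, and $(2,1)$. This pattern is not flexible, and our results do not
decide whether that particular polytope is exact.

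\subsection{Adjoint Systems}

The relaxed $\cL_\infty$ gain equals the relaxed $\cL_1$ gain of the transposed data.
The worst-case gains need not be equal. Let $\Xi$ have rows $(1,0)$, $(0,1)$, $(1,1)$,
and let $\cK$ consist of the matrices $\diag(\sigma)\Xi$ with
\begin{equation}
|\sigma_1-\sigma_2|\leq\sigma_3\leq\sigma_1+\sigma_2\leq2-\sigma_3 .
\label{eq:tetra}
\end{equation}
Take the plant with scalar $y$ given by
\[
\dot y=-y+w,\qquad z=h*\big(\varphi_1(y,y)+\varphi_2(y,y)-y\big).
\]
Its LDI is \eqref{eq:detector} with $\theta=\sigma_1+\sigma_2-1\in[-1,1]$.

Let $\omega(s)$ be the distance from $s$ to the even integers. The slopes
$\sigma=(\omega(y_1),\omega(y_2),\omega(y_1+y_2))$ are the distances between three
points on a circle of length $2$, so they satisfy \eqref{eq:tetra}. They define an
element of $\cF(\cK)$ for which $\theta=2\omega(y)-1$. The input can hold $y$ at $0$ or
$1$ and move it between these values arbitrarily fast. Hence $\Gamma_\infty(\cK)=1/2$.

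For $\cK^T$, the vectors $\xi_j$ are the coordinate vectors of $\R^3$. By Step 1 in the
proof of Theorem~\ref{thm:ridge}, each $\sigma_j$ then depends only on $y_j$, so the
slopes fill a box inside \eqref{eq:tetra}. Let $l_1,l_2$ be its first two side lengths
and fix a value of $\sigma_3$ in it. Then \eqref{eq:tetra} gives $l_1+l_2\leq2\sigma_3$
and $l_1+l_2\leq2-2\sigma_3$. So $\theta$ stays in an interval of length at most $1$.
By \eqref{eq:chain}, duality for LDIs, and Proposition~\ref{prop:detector}, the
transposed plant has $\Gamma_1(\cK^T)\leq1/2-c/2$.

\section{Conclusions}

We have compared the gain of a polytopic LDI with the worst incremental gain of the
nonlinear systems that it represents. The two agree for all polytopes with a given
structure and all plants precisely when the structure is flexible. For generic
polytopes, the worst-case gain is the frozen gain, the gain of the LDI, or, at one
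critical number of vertices and under the assumptions of Theorem~\ref{thm:ridge}, the
limit of \eqref{eq:hierarchy}. Exactness for a given instance is undecidable when
$p=\infty$.

Some questions remain open. We have no formula for the worst-case gain of a general
polytope whose structure is neither flexible nor of ridge type. Our algebraic test for
flexibility is only shown to be sufficient. Finally, the problems \eqref{eq:hierarchy}
grow quickly with $N$ and their objective need not be concave, so a practical algorithm
will require further ideas.

\end{document}
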